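# A SHORT CONVERGENCE PROOF FOR THACH'S REVERSE CONVEX ALGORITHMS: STRICTLY CONCAVE CONSTRAINT OR LINEAR OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note is concerned with the problem

$$\text{(P)}\qquad \text{Minimize } f(x),\ \text{ s.t. } h(x)\le 0,\ g(x)\le 0,$$

where $f,h:R^n\to R$ are convex and $g:R^n\to R$ is concave. The last constraint, called *reverse convex*, removes an open convex set from the domain, so the feasible set need not be convex or even connected.

The linear case was studied by Hillestad and Jacobsen [2]. For general $f$ and $h$, Tuy [9] gave an outer approximation method whose convergence rests on a stability hypothesis (see [3, Chapter X] for an account of such methods). Thach [7] dispensed with that hypothesis by changing the rule for selecting vertices. His main result [7, Theorem 2] concerns strictly concave $g$, under the standing assumptions recalled in Section 2. It says that his algorithm either stops at an optimal solution or produces a sequence all of whose cluster points are optimal.

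The proof in [7] uses three propositions and five lemmas. It involves a general convergence theorem for cutting planes, a passage to the limit in the subgradients that define the cuts, and a separate lexicographic argument for finite termination. We know of no other proof of the theorem.

Our aim is to prove the same theorem, for the same algorithm, without these three ingredients. The main observation is topological. Let $S$ be the intersection of all the approximating polytopes. Each cut is made at a point of a segment joining a fixed interior point of $S$ to the current vertex. This point is never interior to $S$, whereas the limiting segment is interior to $S$ except at its far end. So the cut points and the vertices have the same limits. One set of inequalities then settles the finite and the infinite case together. From [7] we keep the idea of comparing the iterates with a vertex selected by a supporting hyperplane at an optimal solution.

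Sections 2 and 3 recall the assumptions and the algorithm. The whole proof is in Section 4. Section 5 obtains in the same way the companion result [7, Theorem 5], in which $f$ is linear, $g$ is only concave and the algorithm is slightly modified. Section 6 compares the argument with earlier ones.

## 2. BASIC ASSUMPTIONS

Let $\alpha$ be the optimal value of (P), and put

$$D=\{x: h(x)\le 0\},\qquad C=\{x\in D: g(x)\ge 0\}.$$

The standing assumptions of [7] are:

(i) (P) has a feasible point;

(ii) $C$ is bounded;

(iii) $\inf\{f(x):x\in D\}<\alpha$;

(iv) $D$ has an interior point, taken there to be a point $w$ with

$$h(w)<0,\qquad g(w)>0,\qquad f(w)<\alpha. \tag{1}$$

They are needed only to start the algorithm. Its initial data are the point $w$, a feasible point $\bar x^1$, and a polytope

$$S_1\supset\{x\in D: f(x)\le f(\bar x^1)\}.$$

From convex analysis we use two basic facts [5]. A finite convex function on $R^n$ is continuous and has a subgradient at each point. A concave function attains its minimum over a polytope at a vertex.

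The feasible points with $f(x)\le f(\bar x^1)$ form a nonempty closed subset of $S_1$. Hence (P) has an optimal solution $x^*$, which we fix. The set

$$W=\{x\in D: f(x)\le\alpha\}\subset S_1$$

contains $x^*$ and, by (1), a ball centred at $w$.

## 3. THE ALGORITHM

Write $h^+=\max\{h,0\}$ and $\varphi=g-h^+$. The following is Algorithm 1 of [7].

**ALGORITHM 1.** *Iteration $k=1,2,\dots$* A polytope $S_k$ and a feasible point $\bar x^k$ are given. Put $\beta_k=f(\bar x^k)$, and let $N_k$ be the set of vertices of $S_k$ at which $g\le0$.

a) Choose a solution $z^k$ of

$$(Q_k)\qquad \text{Lex-min }(\varphi(x),f(x)),\ \text{ s.t. } x\in N_k,$$

that is, minimize $\varphi$ and break ties by minimizing $f$. Choose also a minimizer $v^k$ of $f$ over $N_k$. If $z^k\in C$, stop.

b) Otherwise find the point $u^k\in[w,z^k]$ at which

$$\max\{h(u^k),\,-g(u^k),\,f(u^k)-\beta_k\}=0. \tag{2}$$

Take $p^k\in\partial h(u^k)$ if $h(u^k)=0$, and $p^k\in\partial f(u^k)$ if not. Set

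$$l_k(x)=\langle p^k,x-u^k\rangle,\qquad S_{k+1}=\{x\in S_k: l_k(x)\le0\}.$$

c) Let $\bar x^{k+1}$ be a best feasible point among $\bar x^k$, $u^k$, and the points where the surface $g=0$ meets the segments joining $w$ to the new vertices with $g\le 0$.

*Remark.* All we shall use of step c) is that $\beta_k\ge\alpha$. The point $u^k$ exists because the maximum in (2) is negative at $w$ and positive at $z^k\notin C$. Lemma 1 below gives $x^*\in S_k$ for each polytope generated. Since $g$ is concave and $g(x^*)\le0$, the set $N_k$ is therefore never empty.

## 4. CONVERGENCE

We begin with two facts that hold for any concave $g$.

**LEMMA 1.** *Every $S_k$ contains $W$, and no $u^k$ is interior to $S_{k+1}$.*

*Proof.* If $h(u^k)=0$, the subgradient inequality gives $l_k\le h$. If not, then by (2) either $f(u^k)=\beta_k$, or $g(u^k)=0$ and $u^k$ is feasible. Either way $f(u^k)\ge\alpha$, and the subgradient inequality gives $l_k\le f-\alpha$.

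In both cases $l_k\le0$ on $W$, which proves the first assertion. Also $l_k(w)<0=l_k(u^k)$ by (1). So $\{l_k\le 0\}$ is a halfspace containing $S_{k+1}$, with $u^k$ on its boundary. □

**LEMMA 2.** *If the algorithm is infinite, every cluster point $z$ of $\{z^k\}$ lies in $C$.*

*Proof.* The polytopes are closed and nested, so $z$ lies in the convex set $S=\bigcap_k S_k$. Take a subsequence along which $z^k\to z$ and $u^k\to u$. Then $u=(1-t)w+tz$ for some $t\in[0,1]$, and $u\in C$ by (2). By Lemma 1, no $u^k$ lies in the open set $\operatorname{int}S$, so neither does $u$.

Now $S\supset W$ contains a ball $B$ centred at $w$. If $t<1$, then $(1-t)B+tz$ is a ball in $S$ centred at $u$, which is impossible. Hence $t=1$ and $z=u\in C$. □

We can now prove the main result, Theorem 2 of [7].

**THEOREM 1.** *Assume* (i)–(iv), *and let $g$ be strictly concave. If Algorithm 1 stops at iteration $k$, then $z^k=v^k$ (more precisely, the admissible choices of $z^k$ and of $v^k$ are the same), and this point solves* (P). *If it does not stop, every cluster point of $\{v^k\}$ solves* (P).

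*Proof.* A subgradient of $-g$ at $x^*$ gives an affine function $a\ge g$ with $a(x^*)=g(x^*)$. By strict concavity, $a$ and $g$ agree only at $x^*$. Let $y^k$ be a vertex of $S_k$ minimizing $a$. Since $x^*\in S_k$,

$$g(y^k)\le a(y^k)\le a(x^*)\le0,$$

so $y^k\in N_k$. By the choice of $z^k$ and $v^k$, each triple $(z,v,y)=(z^k,v^k,y^k)$ therefore satisfies

$$\varphi(z)\le\min\{\varphi(v),\varphi(y)\},\qquad g(v)\le0,\qquad a(y)\le0,\qquad f(v)\le f(y). \tag{3}$$

If the algorithm stops, let $(z,v,y)$ be the last triple. If not, extend the given cluster point $v$ of $\{v^k\}$ to a cluster point $(z,v,y)$ of the bounded sequence of triples. In both cases (3) holds, and $z\in C$ by the stopping rule or by Lemma 2. Thus $\varphi(z)=g(z)\ge0$, and (3) yields

$$h^+(v)\le g(v)\le0,\qquad g(y)\ge h^+(y)\ge0\ge a(y).$$

The first chain says that $v$ is feasible. The second forces $y=x^*$, whence $f(v)\le f(x^*)$. So $v$ solves (P).

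Finally, if the algorithm stops at iteration $k$, then $0\le\varphi(z^k)\le\varphi(x)\le g(x)\le0$ for all $x\in N_k$. Hence $\varphi$ vanishes on $N_k$, and $(Q_k)$ is just the problem defining $v^k$. □

## 5. LINEAR OBJECTIVE FUNCTIONS

Now let $f$ be linear and $g$ concave, not necessarily strictly. Let $N_k^*$ consist of $N_k$ together with the zeros of $g$ on those edges $[b,c]$ of $S_k$ for which $g(b)>0>g(c)$. Algorithm 2 of [7] uses $N_k^*$ in place of $N_k$ in step a).

Lemmas 1 and 2 remain valid, since their proofs use nothing about the choice of $z^k$ except $z^k\in S_k$. The role of $y^k$ is taken over by the next lemma, a form of the edge property of Hillestad and Jacobsen [2].

**LEMMA 3.** *If $f$ is linear, each $N_k^*$ contains a point $y$ with $f(y)\le\alpha$.*

*Proof.* Take an affine function $a\ge g$ with $a(x^*)=g(x^*)$. The polytope $T=\{x\in S_k:a(x)\le0\}$ contains $x^*$, so it has a vertex $e$ with $f(e)\le\alpha$. Also $g(e)\le a(e)\le0$.

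The point $e$ lies on an edge $[b,c]$ of $S_k$. Otherwise it would be relatively interior to a face of dimension at least two. That face would contain a segment centred at $e$ on which $a$ is constant, and $e$ would not be a vertex of $T$.

Name the endpoints so that $f(b)\le f(c)$. Then $f\le\alpha$ on $[b,e]$. Let $y$ be the point of $[b,e]$ nearest to $b$ at which $g\le0$. If $y$ is $b$ or $c$, then $y\in N_k$. If not, then $g(b)>0=g(y)$, so $g(c)<0$ by concavity, and $y\in N_k^*$. □

**THEOREM 2.** *Assume* (i)–(iv), *and let $f$ be linear. Then the conclusions of Theorem 1 hold for Algorithm 2, for any concave $g$.*

*Proof.* By Lemma 3, each pair $(z,v)=(z^k,v^k)$ satisfies

$$\varphi(z)\le\varphi(v),\qquad g(v)\le0,\qquad f(v)\le\alpha.$$

Pass to the last pair, or to a cluster point of the pairs, as before. Then $z\in C$, so $\varphi(v)\ge0$. This gives $h^+(v)\le g(v)\le0$, and $v$ is feasible with $f(v)\le\alpha$. The last paragraph of the proof of Theorem 1 applies with $N_k^*$ for $N_k$. □

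## 6. DISCUSSION

1) The proof in [7] studies the cuts relative to the level set of $f$ in $C$ at height $\lim\beta_k$. It verifies the hypotheses of a cutting plane theorem adapted from Tuy [8], using the boundedness of the subgradients and the closedness of the subdifferential (Proposition 3 and Lemma 1 there). Our Lemmas 1 and 2 replace all of this. They take no limit of $\beta_k$, $p^k$ or $l_k$, and need no bound on $p^k$.

Finite termination is handled in [7] by an auxiliary lexicographic problem over $S_k$ (Propositions 1 and 2 and Lemma 2 there). Here it is the case of (3) in which no limit has to be taken. We need neither the lexicographic reformulation of (P) nor a preliminary proof that $g$ vanishes at optimal solutions.

2) Two ideas in the proof of Theorem 1 are Thach's. The vertex $y^k$ comes from his Lemma 4, and the use of $\varphi(z^k)\le\varphi(v^k)$ to obtain feasibility comes from his Lemma 3. His Theorems 3 and 4, on the feasible points $\bar x^k$, are separate results and are not treated here.

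3) Cutting at a point of the segment between an interior point and the current iterate goes back to Veinott [10], and statements like Lemma 2 are classical for a fixed convex constraint set. Serrano, Schwarz and Gleixner [6] derive the convergence of that method from the convergence of Kelley's, by way of the gauge function. The recent proof in [1, Theorem 2.1], which also allows inexact cut points, bounds the subgradients uniformly and estimates the depth of each cut. The proof of Lemma 2 needs neither a prior convergence theorem nor an estimate.

Its ingredients are standard. The ball argument is the line segment principle [5, Theorem 6.1], and intersections of nested relaxations are a familiar tool in the study of cuts (see e.g. [4]). The simplification comes from applying that principle to $S$ itself, whose interior misses every cut point, whichever of $f$ and $h$ supplied the cut and whatever the value of $\beta_k$.
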